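# Dimension-Free Lipschitz Flows for Mean-Field Games with Gaussian Relative-Entropy Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Katsoulakis introduced mean-field games that interpolate between Wasserstein gradient flows and Wasserstein geodesics. For a Gaussian reference, the two ends of this family give the Kim–Milman map and the Brenier map, and both obey dimension-free Lipschitz estimates. We show that such estimates hold throughout the family. More generally, we treat games with quadratic kinetic cost, any constant noise level, a running relative-entropy cost with respect to the standard Gaussian, and a terminal relative-entropy cost or constraint. Suppose that, up to log-Lipschitz factors, the initial law is strongly log-concave and the terminal target is semi-log-convex. Then the backward probability flow is Lipschitz, with the constant of the corresponding Gaussian game multiplied by an explicit dimension-free factor. When the terminal law is prescribed or the target is Gaussian, this factor is independent of the noise, the horizon and the running weight. Without the log-Lipschitz factors it equals one, which gives a sharp Caffarelli theorem for these games. For large perturbations it is doubly exponential, and we do not claim that it is sharp. The proof compares the game with a radial diffusion in dimension zero.

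**Keywords:** mean-field games, normalizing flows, Caffarelli's contraction theorem, Schrödinger bridge, Wasserstein gradient flow

## 1 Introduction

A normalizing flow carries a data distribution $\mu$ toward the standard Gaussian $\gamma$ on $\mathbb R^d$, and its inverse generates samples. The Lipschitz constant of the inverse controls how much latent errors are amplified. It matters whether this constant grows with $d$.

Write $\mathcal D$ for the Kullback–Leibler divergence. For the energy $\mathcal D(\cdot\|\gamma)$, the relaxed Wasserstein gradient flow of Zhang and Katsoulakis (2023, Sections 5.1 and 7.4) minimizes

$$
e^{-T/\epsilon}\mathcal D(\rho_T\|\gamma)+\int_0^Te^{-t/\epsilon}\Big(\frac1\epsilon\mathcal D(\rho_t\|\gamma)+\frac12\int|v_t|^2d\rho_t\Big)dt \tag{1}
$$

subject to $\partial_t\rho+\nabla\cdot(\rho v)=0$ and $\rho_0=\mu$. This mean-field game (MFG) is a form of the weighted energy-dissipation principle (Rossi et al., 2019). The limit $\epsilon\to0$ is the Ornstein–Uhlenbeck flow, whose inverse over an infinite horizon is the map of Kim and Milman (2012). The limit $\epsilon\to\infty$ is penalized optimal transport.

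At both ends, the Gaussian is sent to any more log-concave measure by a contraction. *Does this remain true in between, and does a dimension-free bound survive for multimodal data?*

Neither endpoint argument applies directly. For $0<\epsilon<\infty$ there is no linear semigroup for the density and no single Monge–Ampère equation for the map. Propagating log-concavity is not a general remedy, since geodesics can destroy it (Santambrogio and Wang, 2016). We answer both questions affirmatively.

**Contributions.**

- **A sharp contraction theorem.** Under Caffarelli's curvature hypotheses, Gaussian data are the worst case for the games of Section 2, between any two times and at every noise level (Theorem 2 and Corollary 3).
- **Data that are not log-concave.** Log-Lipschitz perturbations of any size cost a dimension-free factor. For (1), the resulting bound is uniform in $\epsilon$ and $T$ (Corollary 4).
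- **The order of the divergence matters.** With no running cost and the arguments of the terminal divergence exchanged, no dimension-free bound holds, even for Gaussian data (Proposition 8).

**Related work.** Caffarelli (2000) proved the contraction theorem for Brenier maps. Proofs by entropic regularization, a strategy we also follow, are due to Fathi et al. (2020), Chewi and Pooladian (2023), and Gozlan and Sylvestre (2025). For the Kim–Milman map, bounds beyond log-concavity appear in Mikulincer and Shenfeld (2023), Fathi et al. (2024), Brigati and Pedrotti (2024), and Conforti and Eichinger (2025).

The closest result is that of Gwóźdź (2026), who proved dimension-free bounds for Brenier maps under log-Lipschitz perturbations of both marginals. From that work, which builds on Valdimarsson (2007), we take the idea of maximizing a first-order Taylor remainder jointly in the base point and the increment. Comparison with a scalar equation by reflection is familiar from Andrews and Clutterbuck (2011) and, for Schrödinger potentials, from Conforti (2024). Our time discretization is of the kind used by Benamou et al. (2019).

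None of these Lipschitz estimates allows an interaction cost. Regularity of games with logarithmic interaction is studied by Porretta (2023) and Cardaliaguet et al. (2023), but we know of no earlier dimension-free Lipschitz bound for their flows. Our new ingredient is a scalar functional whose decrease pays for the contraction of the flow, and which the interaction can only lower.

### 1.1 A preview of results

For $a,c\ge0$, set

$$
\Lambda(a,c)=\int_0^\infty\big(e^{az}-e^{-cz}\big)e^{-z^2/2}\,\frac{dz}z .
$$

Let $\mu\propto e^{-V}\gamma$, where $V$ is the sum of a convex function and an $L$-Lipschitz function. We show that the generator of (1), which maps $\rho_T$ to $\mu$, is $e^{\Lambda(L,0)}$-Lipschitz for every $\epsilon$, $T$ and $d$. For $L=0$ it is a contraction.

The general theorem has three parameters: a noise level $\sigma$, a running weight $b$ and a terminal weight $\theta$. It covers the following models.

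| Model | $\sigma$ | $b(t)$ | $\theta$ |
|---|---|---|---|
| Relaxed gradient flow (1), after a time change | $0$ | $\epsilon/(\epsilon+t)^2$ | $e^{-T/\epsilon}$ |
| OT-Flow | $0$ | $0$ | $1$ |
| Optimal transport | $0$ | $0$ | $\infty$ |
| Planning with an entropy cost | $0$ | $>0$ | $\infty$ |
| Schrödinger bridge | $>0$ | $0$ | $\infty$ |
| Schrödinger bridge with entropy interaction | $>0$ | $>0$ | $\infty$ |

## 2 Background on entropic mean-field games

We identify measures with their densities and write $\gamma_\alpha=\mathcal N(0,\alpha^{-1}I)$. Throughout:

- $\mu$ and $\nu$ are probability measures with bounded densities and finite second moments;
- $T>0$, $\sigma\ge0$ and $\theta\in(0,\infty]$;
- $b$ is continuous on $[0,T]$, and is either positive or identically zero.

A pair $(\rho,v)$ is *admissible* if $\rho_t$ is a narrowly continuous curve of probability measures, $v\in L^2(\rho_t\,dt)$, and

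$$
\partial_t\rho+\nabla\cdot(\rho v)=\tfrac{\sigma^2}2\Delta\rho,\qquad\rho_0=\mu
$$

in distributions. The game, in potential form, is to minimize

$$
\frac12\int_0^T\!\!\int|v_t|^2d\rho_t\,dt+\int_0^Tb(t)\,\mathcal D(\rho_t\|\gamma)\,dt+\theta\,\mathcal D(\rho_T\|\nu). \tag{2}
$$

The value $\theta=\infty$ means the constraint $\rho_T=\nu$. The *probability-flow velocity* $u$ is defined by

$$
\rho u=\rho v-\tfrac{\sigma^2}2\nabla\rho .
$$

It satisfies $\partial_t\rho+\nabla\cdot(\rho u)=0$, and equals $v$ when $\sigma=0$.

### 2.1 Path measures

Let $w$ be a standard Brownian motion, and let $\mathbb W_\mu$ be the law of $X_0+\sigma w$ with $X_0\sim\mu$ independent of $w$. We use two standard facts.

**(F1)** For every admissible pair, $\rho$ is the marginal flow of a weak solution of $dX=v_t(X)dt+\sigma dw$ (Ambrosio et al., 2008, Theorem 8.2.1; Trevisan, 2016). Conversely, let $dX=a_t\,dt+\sigma dw$ with $X_0\sim\mu$ and an adapted square-integrable drift. By Itô's formula and Jensen's inequality, its marginals and $v_t=\mathbb E[a_t\mid X_t]$ are admissible, with kinetic cost at most $\frac12\mathbb E\int|a_t|^2dt$.

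**(F2)** If $\sigma>0$, the law $\mathbb P$ of such a process satisfies $\sigma^2\mathcal D(\mathbb P\|\mathbb W_\mu)\le\frac12\mathbb E\int|a_t|^2dt$. Equality holds for Markov drifts of linear growth. Every law with initial marginal $\mu$ and finite entropy has a drift that gives equality (Léonard, 2012).

**Lemma 1.** *The infimum of (2) is finite, and there is at most one minimizer.*

*Proof.* Join independent $X_0\sim\mu$ and $X_T\sim\nu$ by a Brownian bridge, or by a segment if $\sigma=0$. The marginals have uniformly bounded densities and second moments. The kinetic cost is finite; for $\sigma>0$ this follows from (F2) and $\int\mathcal D(\nu\|\mathcal N(x,\sigma^2TI))\,d\mu(x)<\infty$.

The cost is convex in $(\rho,\rho v)$. If $b>0$, strict convexity of $\mathcal D$ determines $\rho$. If $b\equiv0$, it determines $\rho_T$, and $\rho$ is then the unique geodesic or Schrödinger interpolation from $\mu$ to $\rho_T$. Strict convexity of the kinetic cost then determines $v$. ∎

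### 2.2 The Gaussian game

Fix $\alpha,\beta>0$ and let $h(s)=\frac12(s^2-1)-\log s$. For data $(\gamma_\alpha,\gamma_\beta)$, every positive $s\in H^1(0,T)$ with $s(0)=\alpha^{-1/2}$ gives an admissible pair with

$$
\rho_t=\mathcal N(0,s(t)^2I),\qquad u_t(x)=\frac{\dot s(t)}{s(t)}\,x .
$$

Its cost is $d$ times

$$
\int_0^T\Big[\frac12\Big(\dot s-\frac{\sigma^2}{2s}\Big)^2+b\,h(s)\Big]dt+\theta\,h\big(\sqrt\beta\,s(T)\big). \tag{3}
$$

The scalar problem (3) does not involve $d$. When $\theta=\infty$, it forces $s(T)=\beta^{-1/2}$.

## 3 Entropic games as Lipschitz flows

Call a function *convex up to $L$* if it is the sum of an $L$-Lipschitz function and a proper lower semicontinuous convex function $\mathbb R^d\to(-\infty,\infty]$.

**Theorem 2.** *In the setting of Section 2, let $\mu\propto e^{-V}\gamma_\alpha$ and $\nu\propto e^{W}\gamma_\beta$. Assume one of the following:*

*(a) $V$ is convex up to $L_0$ and $W$ is convex up to $L_1$;*

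*(b) $-V$ is convex up to $L_0$ and $-W$ is convex up to $L_1$.*

*Then (3) has a unique minimizer $s$, and (2) has a unique minimizer, with $u\in L^2(\rho_t\,dt)$. Put $\ell_0=L_0s(0)$ and $\ell_1=L_1s(T)$. There is a function $k\ge0$ such that, for a.e. $t$ and $\rho_t\otimes\rho_t$-a.e. $(x,y)$,*

$$
\langle u_t(x)-u_t(y),x-y\rangle\ge\Big(\frac{\dot s}s-k\Big)|x-y|^2,\qquad\int_0^Tk\le\Lambda(\ell_0,\ell_1) \tag{4a}
$$

*in case (a), and*

$$
\langle u_t(x)-u_t(y),x-y\rangle\le\Big(\frac{\dot s}s+k\Big)|x-y|^2,\qquad\int_0^Tk\le\Lambda(\ell_1,\ell_0) \tag{4b}
$$

*in case (b).*

The proof occupies Sections 4–6. We first give the consequences.

**Corollary 3.** *Under the assumptions of Theorem 2, there is a unique law on absolutely continuous paths with $\dot X_t=u_t(X_t)$ and $X_t\sim\rho_t$. Let $0\le r\le t\le T$. In case (a), $X_r=S_{t\to r}(X_t)$ almost surely, for a map on $\mathbb R^d$ with*

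$$
\operatorname{Lip}S_{t\to r}\le\frac{s(r)}{s(t)}\,e^{\Lambda(\ell_0,\ell_1)}.
$$

*In case (b), $X_t=S_{r\to t}(X_r)$ with $\operatorname{Lip}S_{r\to t}\le\frac{s(t)}{s(r)}e^{\Lambda(\ell_1,\ell_0)}$.*

*In particular, in case (a) with $\theta=\infty$, the flow transports $\nu$ to $\mu$ with*

$$
\operatorname{Lip}S_{T\to0}\le\sqrt{\beta/\alpha}\;\exp\Lambda\big(L_0/\sqrt\alpha,\;L_1/\sqrt\beta\big), \tag{5}
$$

*whatever $d$, $\sigma$, $b$ and $T$ may be.*

*Proof.* Such a law exists by (F1), applied to $(\rho,u)$ without noise. In case (a), Fubini's theorem, (4a) and Grönwall's lemma show that two independent paths satisfy

$$
|X_r-X_r'|\le\frac{s(r)}{s(t)}e^{\Lambda(\ell_0,\ell_1)}|X_t-X_t'|\qquad\text{for all }r\le t
$$

almost surely. This condition is closed, so it holds for every pair of paths in the support. It defines $S_{t\to r}$, which extends to $\mathbb R^d$ by Kirszbraun's theorem.

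Apply the same argument to the average of two such laws. On its support a path is determined by $X_T$, so the two laws coincide. Case (b) is the same with time reversed. ∎

### 3.1 From gradient flows to geodesics

**Corollary 4.** *Let $\mu\propto e^{-V}\gamma_\alpha$ with $V$ convex up to $L$. For every $\epsilon\in(0,\infty]$ and $T>0$, the generator $S_{T\to0}$ of (1) satisfies*

$$
\operatorname{Lip}S_{T\to0}\le\max(1,\alpha^{-1/2})\,e^{\Lambda(L/\sqrt\alpha,\,0)}.
$$

*If $V$ itself is $L$-Lipschitz, then also $\operatorname{Lip}S_{0\to T}\le\max(1,\alpha^{1/2})\,e^{\Lambda(0,\,L/\sqrt\alpha)}$.*

*Proof.* The change of time $t'=\epsilon(e^{t/\epsilon}-1)$ turns (1) into (2), with $\sigma=0$, $b(t')=\epsilon/(\epsilon+t')^2$, $\theta=e^{-T/\epsilon}$ and $\nu=\gamma$. For $\epsilon=\infty$, take $b\equiv0$ and $\theta=1$.

Apply Corollary 3 with $\beta=1$ and $W=0$. The minimizer of (3) stays between $\alpha^{-1/2}$ and $1$, because truncation to that interval does not increase the cost. ∎

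**Remark (Examples).** Corollary 4 covers every log-concave density with bounded support. It also covers every mixture of the Gaussians $\mathcal N(y,\alpha^{-1}I)$ with $|y|\le R$. For such a mixture $V$ is $\alpha R$-Lipschitz, so the flow is bi-Lipschitz.

**Remark (Sharpness).** If $L_0=L_1=0$, then $k=0$, and Gaussian data give equality in Theorem 2 and Corollary 3. In that case (5) is Caffarelli's constant.

For $\sigma=0$ and $b\equiv0$, the map in (5) is the Brenier map. With $\alpha=\beta=1$ and $L_1=0$, our bound on $\log\operatorname{Lip}$ is asymptotic to $\sqrt{\pi/2}\,L_0$ as $L_0\to0$, compared with $2\sqrt2\,L_0$ in Gwóźdź (2026). As $L_0\to\infty$, ours is asymptotic to $\sqrt{2\pi}\,e^{L_0^2/2}/L_0$. This is much worse than the bound $4L_0^2+O(\log L_0)$ proved there for that one map.

## 4 Convexity defects and a diffusion in dimension zero

Let $\mathsf P_\tau$ be the Ornstein–Uhlenbeck semigroup, with generator $\Delta-x\cdot\nabla$. If $g$ is $L$-Lipschitz, Mehler's formula shows that $\log\mathsf P_\tau e^g$ is $e^{-\tau}L$-Lipschitz, and smooth for $\tau>0$.

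For a Lipschitz function $g\in C^1(\mathbb R^d)$, define

$$
B[g](x,m)=\tfrac14\big(g(x+2m)-g(x)-2m\cdot\nabla g(x)\big),
$$

and define its *convexity defect* by

$$
\delta_g(z)=\sup_{x\in\mathbb R^d,\ |m|=z}\big(-B[g](x,m)\big)_+ .
$$

If $g$ is $L$-Lipschitz, then $|B[g]|\le L|m|$ and $\delta_g$ is $L$-Lipschitz. The map $g\mapsto\delta_g$ is subadditive and positively homogeneous, and it vanishes on convex functions.

### 4.1 The comparison semigroup

The radial Ornstein–Uhlenbeck generator in dimension $n$ is $\partial_z^2+(\frac{n-1}z-z)\partial_z$. We need the case $n=0$. With $\xi=z^2/2$, put

$$
\mathcal A=\partial_z^2-\Big(\frac1z+z\Big)\partial_z=2\xi(\partial_\xi^2-\partial_\xi),\qquad d\varpi=e^{-z^2/2}\frac{dz}z=e^{-\xi}\frac{d\xi}{2\xi}.
$$

This operator generates Feller's branching diffusion, absorbed at zero (Feller, 1951). Started from $\xi$, its value at time $\tau$ is distributed as $1-e^{-2\tau}$ times the sum of a Poisson number of independent standard exponentials, with Poisson mean $\xi/(e^{2\tau}-1)$. In particular,

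$$
\mathbb E\,\xi_\tau\le\xi,\qquad\mathbb E\,e^{\xi_\tau/2}\le e^{\xi/2}.
$$

Let $\mathsf Q_\tau$ be its semigroup. Let $\mathcal E$ be the class of continuous positive functions $E$ on $[0,\infty)$ with $|\log E(z)|\le Cz$ for some $C$. For $E\in\mathcal E$, the function $\mathsf Q_\tau E$ is jointly continuous, and the Cauchy–Schwarz inequality gives

$$
|\mathsf Q_\tau E-1|\le C'z\,e^{\xi/4}\qquad(\tau\ge0). \tag{6}
$$

For $\tau>0$, the function $\mathsf Q_\tau E$ is entire in $\xi$ and solves $\partial_\tau\mathsf Q_\tau E=\mathcal A\mathsf Q_\tau E$. Differentiating the Poisson series shows that its $\xi$-derivatives are $O(e^{\xi/4})$, locally uniformly in $\tau>0$.

**Lemma 5.** *Let $g\in C^1$ be Lipschitz, let $g_\tau=\log\mathsf P_\tau e^g$, and let $E\in\mathcal E$. If $e^{B[g](x,m)}\le E(|m|)$ for all $x,m$, then*

$$
e^{B[g_\tau](x,m)}\le\mathsf Q_\tau E(|m|)\qquad\text{for all }\tau,x,m.
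$$

*The same holds with both inequalities reversed.*

*Proof.* Write $B=B[g_\tau]$ and

$$
q=\nabla g_\tau(x+2m)-\nabla g_\tau(x),\qquad A=\nabla^2g_\tau(x),\qquad A'=\nabla^2g_\tau(x+2m).
$$

Direct differentiation gives

$$
\nabla_mB=\frac q2,\qquad\nabla_xB=\frac{q-2Am}4,\qquad\nabla^2_{mm}B=A',\qquad\nabla^2_{xm}B=\frac{A'-A}2. \tag{7}
$$

Apply the linear map $B[\cdot]$ to the equation $\partial_\tau g_\tau=\Delta g_\tau-x\cdot\nabla g_\tau+|\nabla g_\tau|^2$. This yields

$$
\partial_\tau B=\Delta_xB+(2\nabla g_\tau(x)-x)\cdot\nabla_xB-m\cdot\nabla_mB+|\nabla_mB|^2. \tag{8}
$$

At a point with $z=|m|>0$, freeze $e=m/z$. Let $D=e\cdot(\nabla_x-\nabla_m)$, and let $\Delta_x^\perp$ be the Laplacian in the $x$-directions orthogonal to $e$. By (7),

$$
D^2B=(e\cdot\nabla_x)^2B+e\cdot Ae,\qquad Am=\nabla_mB-2\nabla_xB.
$$

Hence

$$
\Delta_xB=\Delta_x^\perp B+D^2B-\frac1z\,e\cdot(\nabla_mB-2\nabla_xB). \tag{9}
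$$

Set $\Omega=e^B$. It is continuous up to $\tau=0$, because $\nabla g_\tau=e^{-\tau}\mathsf P_\tau(e^g\nabla g)/\mathsf P_\tau e^g$. Suppose the upper bound fails at some time $\Theta$. For $\eta>0$ put

$$
\Gamma=\mathsf Q_\tau E+\eta(\tau+e^{\xi/2}).
$$

Since $\mathcal Ae^{\xi/2}\le0$, we have $\partial_\tau\Gamma-\mathcal A\Gamma\ge\eta$.

Fix $\eta$ small. For all small $\eta'>0$, the function

$$
\Omega(\tau,x,m)-\Gamma(\tau,|m|)-\eta'\log(1+|x|^2)
$$

attains a positive maximum on $[0,\Theta]\times\mathbb R^{2d}$. At the maximum, $\tau>0$. By (6) and $|B|\le z\operatorname{Lip}g$, the value of $z$ there lies in a compact subset of $(0,\infty)$ that does not depend on $\eta'$.

At this point $\nabla_m\Omega=(\partial_z\Gamma)e$ and $(1+|x|)|\nabla_xB|=O(\eta')$. Since $\nabla_mB$ is bounded and parallel to $e$, it follows that $|\nabla_mB|^2=(DB)^2+O(\eta')$. Equations (8) and (9) therefore give

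$$
\partial_\tau\Omega=\Delta_x^\perp\Omega+D^2\Omega-\Big(\frac1z+z\Big)\partial_z\Gamma+O(\eta'). \tag{10}
$$

Maximality also gives

$$
\partial_\tau\Gamma\le\partial_\tau\Omega,\qquad\Delta_x^\perp\Omega\le O(\eta'),\qquad D^2\Omega\le\partial_z^2\Gamma+O(\eta').
$$

Thus $\eta\le\partial_\tau\Gamma-\mathcal A\Gamma\le O(\eta')$, which is false for small $\eta'$.

For the lower bound, change the signs of both penalties and consider a negative minimum. Identity (10) is unchanged, and the inequalities reverse. ∎

### 4.2 A functional that pays for contraction

For Lipschitz $C^1$ functions $\phi$ and $\psi$, define

$$
\mathsf M(\phi,\psi)=\int_0^\infty\big(e^{\delta_\phi-\delta_\psi}-1\big)\,d\varpi .
$$

The measure $\varpi$ has infinite mass near zero, and $\mathsf M$ is a renormalized total mass. The next proof identifies the flux through the origin with a Hessian bound.

**Proposition 6.** *Let $\phi_0$ and $\psi_\Theta$ be Lipschitz and $C^1$. For $0\le\tau\le\Theta$, put*

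$$
\phi_\tau=-\log\mathsf P_\tau e^{-\phi_0},\qquad\psi_\tau=\log\mathsf P_{\Theta-\tau}e^{\psi_\Theta}.
$$

*There are functions $k_\pm\ge0$ on $(0,\Theta)$ such that $-k_-I\preceq\nabla^2(\phi_\tau+\psi_\tau)\preceq k_+I$ and*

$$
\int_0^\Theta k_-\le\mathsf M(\phi_0,\psi_0)-\mathsf M(\phi_\Theta,\psi_\Theta),
$$

$$
\int_0^\Theta k_+\le\mathsf M(-\psi_\Theta,-\phi_\Theta)-\mathsf M(-\psi_0,-\phi_0).
$$

*Proof.* Let $F_\tau=\mathsf Q_\tau e^{\delta_{\phi_0}}\ge1$ and $H_\tau=\mathsf Q_{\Theta-\tau}e^{-\delta_{\psi_\Theta}}\le1$. Apply the upper bound of Lemma 5 to $-\phi_0$ and the lower bound to $\psi_\Theta$. This gives

$$
e^{\delta_{\phi_\tau}}\le F_\tau,\qquad e^{-\delta_{\psi_\tau}}\ge H_\tau. \tag{11}
$$

For smooth $g$ we have $B[g](x,m)=\frac12m\cdot\nabla^2g(x)m+o(|m|^2)$. Letting $z\to0$ in (11) therefore gives the lower Hessian bound, with

$$
k_-(\tau)=\partial_\xi F_\tau(0)-\partial_\xi H_\tau(0)\ge0.
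$$

Let $M(\tau)=\int(F_\tau H_\tau-1)\,d\varpi$. By (6), $M$ is continuous on $[0,\Theta]$. Since $\mathcal AE\,d\varpi=\partial_\xi(e^{-\xi}\partial_\xi E)\,d\xi$ and $F_\tau(0)=H_\tau(0)=1$, for $0<\tau<\Theta$ we get

$$
M'(\tau)=\Big[e^{-\xi}\big(H_\tau\partial_\xi F_\tau-F_\tau\partial_\xi H_\tau\big)\Big]_{\xi=0}^{\infty}=-k_-(\tau).
$$

Thus $\int k_-=M(0)-M(\Theta)$. By (11), $M(0)\le\mathsf M(\phi_0,\psi_0)$ and $M(\Theta)\ge\mathsf M(\phi_\Theta,\psi_\Theta)$.

For $k_+$, apply this result to the pair $(-\psi_{\Theta-\tau},-\phi_{\Theta-\tau})$. ∎

## 5 Games with finitely many interaction times

In this section $\sigma>0$. Fix times $0=t_0<\dots<t_N=T$ and weights $b_1,\dots,b_{N-1}\ge0$, and let $b_N=\theta<\infty$. Put $\pi_j=\gamma$ for $j<N$ and $\pi_N=\nu$. We minimize

$$
\sigma^2\mathcal D(\mathbb Q\|\mathbb W_\mu)+\sum_{j=1}^Nb_j\,\mathcal D(\mathbb Q_{t_j}\|\pi_j) \tag{12}
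$$

over path laws $\mathbb Q$ with $\mathbb Q_0=\mu$ and finite second moments.

**Proposition 7.** *For data $(\gamma_\alpha,\gamma_\beta)$, problem (12) has a minimizer with linear drift and marginals $\mathcal N(0,s(t)^2I)$, where $s$ is positive and Lipschitz.*

*Suppose that (a) or (b) of Theorem 2 holds, with all summands of $V$ and $W$ smooth and globally Lipschitz. Then (12) has a minimizer that is a diffusion with drift $v$ of linear growth. Its probability-flow velocity satisfies (4a) or (4b), respectively, with this $s$. Both minimizers satisfy*

$$
\int_0^T\!\!\int|u|^2d\rho_t\,dt\le\int_0^T\!\!\int|v|^2d\rho_t\,dt+\sigma^2\Big(\int\rho_0\log\rho_0-\int\rho_T\log\rho_T\Big). \tag{13}
$$

*Proof.* **Step 1: a criterion for optimality.** For a law $\mathbb P$ with $\mathbb P_0=\mu$, let

$$
\Xi_{\mathbb P}=\sigma^2\log\frac{d\mathbb P}{d\mathbb W_\mu}+\sum_jb_j\log\frac{\mathbb P_{t_j}}{\pi_j}(X_{t_j}).
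$$

Suppose each logarithm is a function of $(X_{t_0},\dots,X_{t_N})$ of at most quadratic growth. Then the cost of any competitor $\mathbb Q$ equals

$$
\sigma^2\mathcal D(\mathbb Q\|\mathbb P)+\sum_jb_j\mathcal D(\mathbb Q_{t_j}\|\mathbb P_{t_j})+\mathbb E_{\mathbb Q}\Xi_{\mathbb P}.
$$

Hence $\mathbb P$ is optimal if $\Xi_{\mathbb P}$ depends only on $X_0$.

**Step 2: Gaussian data.** First take $d=1$. Consider centered Gaussian vectors $(X_{t_j})_j$ with covariance $\Sigma\succ0$ and $\Sigma_{00}=1/\alpha$, joined by Brownian bridges. The cost is smooth in $\Sigma$, and it tends to infinity when $\Sigma$ degenerates or becomes unbounded. Let $\mathbb G$ be a minimizer in this class.

Up to a constant, $\Xi_{\mathbb G}$ is a quadratic form with some symmetric matrix $R$. The derivative of the cost in a direction $\dot\Sigma$ is $\operatorname{tr}(R\dot\Sigma)$. It vanishes whenever $\dot\Sigma_{00}=0$, so $\Xi_{\mathbb G}$ depends only on $X_0$. The same is true of the product of $d$ copies, which we again call $\mathbb G$. By Step 1, $\mathbb G$ is optimal.

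It also follows that $d\mathbb G/d\mathbb W_{\gamma_\alpha}\propto\exp\sum_jc_j|X_{t_j}|^2$ for some constants $c_j$. By Doob's transform, $\mathbb G$ has drift $\lambda(t)x$ with $\lambda$ bounded. Its standard deviation satisfies $\dot s=\lambda s+\sigma^2/(2s)$.

Under $\mathbb G$, the process $Y_t=X_t/s(t)$ is therefore a stationary Ornstein–Uhlenbeck process in the clock

$$
\tau(t)=\int_0^t\frac{\sigma^2}{2s(r)^2}\,dr.
$$

Write $\Theta_j=\tau(t_{j+1})-\tau(t_j)$.

**Step 3: general data.** Set

$$
\tilde V(y)=V(s(0)y),\qquad\tilde W(y)=W(s(T)y),\qquad\kappa_j=\frac{b_j}{b_j+\sigma^2},\qquad\psi_N=\frac\theta{\sigma^2}\tilde W.
$$

Given functions $\phi_1,\dots,\phi_N$ and $\psi_0,\dots,\psi_{N-1}$, define $\phi_0^+=\tilde V+\psi_0$ and, for $j\ge1$,

$$
\phi_j^+=(1-\kappa_j)\phi_j+\kappa_j\psi_j,\qquad\psi_j^-=\kappa_j\phi_j+(1-\kappa_j)\psi_j. \tag{14}
$$

We solve, up to additive constants,

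$$
\phi_{j+1}=-\log\mathsf P_{\Theta_j}e^{-\phi_j^+},\qquad\psi_j=\log\mathsf P_{\Theta_j}e^{\psi_{j+1}^-}\qquad(0\le j<N). \tag{15}
$$

Let $K_0$ bound the Lipschitz constants of $\tilde V$ and $\psi_N$. If the unknowns are $K$-Lipschitz, the right sides of (15) are $e^{-\min_j\Theta_j}(K+K_0)$-Lipschitz. Take $K$ large and normalize the right sides to vanish at the origin. They then define a self-map of the set of tuples of $K$-Lipschitz functions vanishing at the origin.

This set is convex, and compact for locally uniform convergence. The map is continuous by dominated convergence. The Schauder–Tychonoff theorem gives a solution of (15), and the solution is smooth.

Define

$$
\frac{d\mathbb P}{d\mathbb G}\propto\exp\Big(-\phi_0^+(Y_0)+\sum_{j=1}^N\kappa_j(\phi_j-\psi_j)(Y_{t_j})+\psi_N(Y_T)\Big).
$$

Integrate successively from the left and from the right, using (15) and the reversibility of $Y$. This gives $\mathbb P_0=\mu$ and

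$$
\frac{\mathbb P_{t_j}}{\mathbb G_{t_j}}(X_{t_j})\propto\exp\big(-(1-\kappa_j)(\phi_j-\psi_j)(Y_{t_j})\big)\qquad(j\ge1).
$$

We have $\sigma^2\kappa_j=b_j(1-\kappa_j)$ and $\sigma^2\psi_N=\theta\tilde W$. Hence $\Xi_{\mathbb P}-\Xi_{\mathbb G}$, with each term formed from its own data, depends only on $X_0$. So $\mathbb P$ is optimal.

**Step 4: the velocity.** For $t_j<t<t_{j+1}$, set

$$
\phi=-\log\mathsf P_{\tau(t)-\tau(t_j)}e^{-\phi_j^+},\qquad\psi=\log\mathsf P_{\tau(t_{j+1})-\tau(t)}e^{\psi_{j+1}^-}.
$$

The same integration gives $\rho_t(x)\propto e^{(\psi-\phi)(x/s)}\,\mathbb G_t(x)$. Doob's transform gives $v=\lambda x+\sigma^2s^{-1}(\nabla\psi)(x/s)$. Consequently,

$$
\nabla u_t(x)=\frac{\dot s}sI+\dot\tau\,\big(\nabla^2(\phi+\psi)\big)(x/s). \tag{16}
$$

The densities have Gaussian tails, and $u$ and $\nabla\log\rho$ have linear growth. Thus $\frac d{dt}\int\rho\log\rho=\int u\cdot\nabla\rho$ on each interval, and the entropy is continuous at the $t_j$. Integrating $|v|^2\ge|u|^2+\sigma^2u\cdot\nabla\log\rho$ proves (13). The same calculation applies to $\mathbb G$.

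**Step 5: summing over the intervals.** Consider case (a). By (16) and Proposition 6, the pointwise inequality in (4a) holds with some $k\ge0$ satisfying

$$
\int_0^Tk\le\sum_{j=0}^{N-1}\Big[\mathsf M(\phi_j^+,\psi_j)-\mathsf M(\phi_{j+1},\psi_{j+1}^-)\Big].
$$

The interaction (14) is a doubly stochastic averaging of the two potentials. Sublinearity of the defect therefore gives

$$
\delta_{\phi_j^+}+\delta_{\psi_j^-}\le\delta_{\phi_j}+\delta_{\psi_j}. \tag{17}
$$

It follows that $\mathsf M(\phi_j^+,\psi_j)\le\mathsf M(\phi_j,\psi_j^-)$ for $0<j<N$. The sum is thus at most

$$
\mathsf M(\phi_0^+,\psi_0)-\mathsf M(\phi_N,\psi_N^-).
$$

At the initial time, $\delta_{\phi_0^+}-\delta_{\psi_0}\le\delta_{\tilde V}\le\ell_0z$. At the final time, $\psi_N^-=\kappa_N(\phi_N+\tilde W)$, so $\delta_{\phi_N}-\delta_{\psi_N^-}\ge-\delta_{\tilde W}\ge-\ell_1z$. Hence

$$
\int_0^Tk\le\int(e^{\ell_0z}-e^{-\ell_1z})\,d\varpi=\Lambda(\ell_0,\ell_1).
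$$

In case (b), use $k_+$ and apply (17) to the negatives of the potentials. This gives

$$
\int_0^Tk\le\mathsf M(-\psi_N^-,-\phi_N)-\mathsf M(-\psi_0,-\phi_0^+).
$$

Here $\delta_{-\psi_N^-}-\delta_{-\phi_N}\le\ell_1z$ and $\delta_{-\psi_0}-\delta_{-\phi_0^+}\ge-\ell_0z$. So the right side is at most $\Lambda(\ell_1,\ell_0)$. ∎

## 6 Continuous interaction as a limit

*Proof of Theorem 2.* Let $J$ and $\bar J$ be the infima of (2) for the data $(\mu,\nu)$ and $(\gamma_\alpha,\gamma_\beta)$.

**Step 1: smooth data.** Replace each convex summand in (a) or (b) by its infimal convolution with $i|\cdot|$. For $i\ge i_0$ these functions are convex and Lipschitz, and they increase to the original summand. Then mollify both summands, with total uniform error at most $1/i$.

We obtain $V_i,W_i$ that satisfy the assumptions of Proposition 7 with the same $L_0,L_1$. They converge pointwise to $V,W$, and

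$$
\min(V,V_{i_0})-2\le V_i\le\max(V,V_{i_0})+2,
$$

and likewise for $W_i$. The corresponding probability measures $\mu_i,\nu_i$ converge to $\mu,\nu$ in total variation. Moreover, $\mu_i\le C(\mu+\mu_{i_0})$.

**Step 2: approximating games.** Fix $n$. For each of the two sets of data, choose an admissible pair with cost within $1/n$ of the infimum, and realize it as a process by (F1). We make four modifications in order, each increasing the sum of the two costs by at most $1/n$. The Gaussian data are never changed.

1. *Terminal cost.* Replace $\theta$ by $\theta_n=\min(\theta,n)$. Since $\nu$ is bounded and $\mathcal D(\rho_T\|\nu)<\infty$, the law $\rho_T$ has finite entropy and $W\in L^1(\rho_T)$. Dominated convergence gives $\mathcal D(\rho_T\|\nu_i)\to\mathcal D(\rho_T\|\nu)$. Replace $\nu$ by $\nu^n=\nu_i$ with $i\ge n$ large. The gradient of $\log\nu^n$ has linear growth.

2. *Initial law.* Draw $X_0$ from $\mu_i$. With probability $\min(1,\mu/\mu_i)(X_0)$, follow the old process conditioned on $X_0$; otherwise use zero drift. The kinetic cost does not increase. As $i\to\infty$, the new marginals converge to $\rho_t$ in total variation, and they are dominated by
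$$
\rho_t+C(\mu+\mu_{i_0})*\mathcal N(0,\sigma^2tI).
$$
The second summand has uniformly bounded density and second moment. The entropy costs therefore converge, by dominated convergence. Take $\mu^n=\mu_i$ with $i\ge n$ large.

3. *Noise.* If $\sigma>0$, put $\sigma_n=\sigma$. Otherwise add an independent $\sigma_nw$ to both processes, with $0<\sigma_n\le1/n$ small. Convolution does not increase $\int\rho_t\log\rho_t$. The integrals of the logarithms of the reference densities change by $o(1)$ as $\sigma_n\to0$, uniformly in $t$.

4. *Interaction times.* Split $[0,T]$ into $n$ equal intervals $I_j$, and put $b_j=\int_{I_j}b$. Let $f(t)$ be the sum of the two running divergences. Choose $t_j$ in the interior of $I_j$ with $b_jf(t_j)\le\int_{I_j}bf$, and put $t_{n+1}=T$.

Let $J_n$ and $\bar J_n$ be the minima of the two resulting problems (12). By (F2),

$$
\limsup_n\,(J_n+\bar J_n)\le J+\bar J. \tag{18}
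$$

**Step 3: convergence of minimizers.** Let $(\rho^n,v^n,u^n)$, $s_n$ and $k_n$ be given by Proposition 7. The kinetic costs and the initial second moments are bounded. Hence all second moments are bounded, and $W_2(\rho_t^n,\rho_r^n)\le C|t-r|^{1/2}$.

The densities $\mu^n$ are uniformly bounded, and the moment bound gives a lower bound on $\int\rho_T^n\log\rho_T^n$. So (13) bounds $u^n$ in $L^2(\rho_t^n\,dt)$.

Along a subsequence, $\rho_t^n\to\rho_t$ in $W_1$, uniformly in $t$. Also $\rho^nv^n\rightharpoonup\rho v$ and $\rho^nu^n\rightharpoonup\rho u$, and the $L^2$ norms are lower semicontinuous (Ambrosio et al., 2008, Theorem 5.4.4). The linear equations pass to the limit. Thus $(\rho,v)$ is admissible, with probability-flow velocity $u$.

The discrete running cost equals $\int b(t)\mathcal D(\rho^n_{t^n(t)}\|\gamma)\,dt$, where $t^n(t)=t_j$ on $I_j$. Joint lower semicontinuity of $\mathcal D$ and Fatou's lemma show that the cost of $(\rho,v)$ is at most $\liminf J_n$. When $\theta=\infty$, the bound $\mathcal D(\rho_T^n\|\nu^n)\le C/n$ gives $\rho_T=\nu$.

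The same reasoning applies to the Gaussian minimizers. By (18), both limits minimize (2) for their respective data. They are unique by Lemma 1.

**Step 4: the Gaussian limit.** We have $s_n\to s$ uniformly. By (13), the convergence is also weak in $H^1$.

We claim that $s>0$. If $\sigma>0$, then (F1) and (F2) show that every marginal has a density. If $\sigma=0$, put $c=\min(1,\alpha^{-1/2},\beta^{-1/2})$. The kinetic cost is at least $\frac d2\int\dot s^2$, so replacing $s$ by $\max(s,c)$ would strictly lower the cost unless $s\ge c$. This proves the claim.

Therefore $\dot s_n/s_n\rightharpoonup\dot s/s$ in $L^2$, and the Gaussian limit has the form given in Section 2.2. It follows that $s$ minimizes (3), and by Lemma 1 it is the only minimizer.

**Step 5: the estimate.** We treat case (a); case (b) differs only in signs and in the order of $\ell_0,\ell_1$. Along a further subsequence, $k_n\,dt$ converges weakly to a nonnegative measure $\mathsf K$ on $[0,T]$ of mass at most $\Lambda(\ell_0,\ell_1)$.

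For nonnegative $\zeta_1,\zeta_2\in C_c^\infty(\mathbb R^d)$, define

$$
p_n(t)=\iint\zeta_1(x)\zeta_2(y)\langle u_t^n(x)-u_t^n(y),x-y\rangle\,d\rho_t^n(x)\,d\rho_t^n(y).
$$

Define $q_n(t)$ in the same way, with $|x-y|^2$ in place of the inner product. Let $p,q$ be the corresponding quantities for the limit.

Then $q_n\to q$ uniformly. The function $p_n$ is a finite sum of products, each with one factor converging weakly in $L^2(0,T)$ and the other converging uniformly. Hence $p_n\rightharpoonup p$. Passing to the limit in $p_n\ge(\dot s_n/s_n-k_n)q_n$ gives

$$
p\,dt\ge\frac{\dot s}s\,q\,dt-q\,d\mathsf K .
$$

Take absolutely continuous parts, and let $k$ be the density of the absolutely continuous part of $\mathsf K$. Then $p\ge(\dot s/s-k)q$ almost everywhere. Letting $\zeta_1,\zeta_2$ range over a countable dense family proves (4a). ∎

## 7 The order of the divergence

The stochastic normalizing flow of Zhang and Katsoulakis (2023, Section 7.2) places the target in the first argument of the terminal divergence. That choice destroys the dimension-free estimate.

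**Proposition 8.** *In (2), take $b\equiv0$ and $\mu=\gamma_\alpha$, and replace the terminal term by $\mathcal D(\gamma\|\rho_T)$. Assume $d\ge2$ and $\varsigma^2:=\alpha^{-1}+\sigma^2T\ne1$. If an admissible pair has cost within $1$ of the infimum, then every map $S$ pushing $\mu$ to $\rho_T$ satisfies*

$$
1+\operatorname{Lip}S\ge c\sqrt{d/\log d},
$$

*where $c>0$ depends only on $\alpha$, $\sigma$ and $T$.*

*Proof.* By Section 2.2, we can steer $\mu$ to $\gamma$ with kinetic cost $Cd$. Use that control with probability $1/d$, and zero drift otherwise. The terminal density is at least $\gamma/d$, so the infimum is at most $C+\log d$.

For the given pair, both cost terms are therefore $O(\log d)$. Coupling with the uncontrolled process gives

$$
W_2^2\big(\rho_T,\mathcal N(0,\varsigma^2I)\big)\le C\log d.
$$

The inequality $W_2^2(\cdot,\gamma_\alpha)\le2\alpha^{-1}\mathcal D(\cdot\|\gamma_\alpha)$ of Talagrand (1996) passes to Lipschitz images, so

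$$
W_2^2(\gamma,\rho_T)\le2\alpha^{-1}(\operatorname{Lip}S)^2\,\mathcal D(\gamma\|\rho_T)\le C(\operatorname{Lip}S)^2\log d.
$$

Since $W_2(\gamma,\mathcal N(0,\varsigma^2I))=|\varsigma-1|\sqrt d$, the triangle inequality completes the proof. ∎

## 8 Discussion and outlook

The contraction properties of the Brenier and Kim–Milman maps extend to the family of games between them. The reason is visible in (14). After the Gaussian solution is factored out, an entropy interaction averages the forward and backward potentials, and averaging cannot increase their total convexity defect. This is why the strength and timing of the interaction do not appear in (5).

Two questions remain open.

- **The size of the constant.** A Lipschitz constant of at least $e^{L^2/2}$ is unavoidable for exact transport from $\gamma$ to some $L$-log-Lipschitz perturbations (Fathi et al., 2024). Bounds of the form $e^{O(L^2)}$ hold for large $L$ at both ends of the family. We do not know whether such a bound holds uniformly in between.
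- **Other running references.** The terminal target may be non-Gaussian, but our factorization uses that the running reference is Gaussian. The relaxed gradient flow of $\mathcal D(\cdot\|\pi)$ for a general $\pi$ is not covered.

## References

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.

B. Andrews and J. Clutterbuck. Proof of the fundamental gap conjecture. *J. Amer. Math. Soc.*, 24, 2011.

J.-D. Benamou, G. Carlier, S. Di Marino, and L. Nenna. An entropy minimization approach to second-order variational mean-field games. 2019. arXiv:1807.09078.

G. Brigati and F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. 2024. arXiv:2404.15205.

L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214, 2000.

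P. Cardaliaguet, S. Muñoz, and A. Porretta. Free boundary regularity and support propagation in mean field games and optimal transport. 2023. arXiv:2308.00314.

S. Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. 2023. arXiv:2203.04954.

G. Conforti. Weak semiconvexity estimates for Schrödinger potentials and logarithmic Sobolev inequality for Schrödinger bridges. *Probab. Theory Related Fields*, 189, 2024.

G. Conforti and K. Eichinger. A coupling approach to Lipschitz transport maps. 2025. arXiv:2502.01353.

M. Fathi, N. Gozlan, and M. Prod'homme. A proof of the Caffarelli contraction theorem via entropic regularization. 2020. arXiv:1904.06053.

M. Fathi, D. Mikulincer, and Y. Shenfeld. Transportation onto log-Lipschitz perturbations. *Calc. Var. Partial Differential Equations*, 63, 2024.

W. Feller. Two singular diffusion problems. *Ann. of Math.*, 54, 1951.

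N. Gozlan and M. Sylvestre. Global regularity estimates for optimal transport via entropic regularisation. 2025. arXiv:2501.11382.

M. Gwóźdź. Caffarelli estimates under Lipschitz perturbations. 2026. arXiv:2609.04052.

Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 354, 2012.

C. Léonard. Girsanov theory under a finite entropy condition. *Séminaire de Probabilités XLIV*, 2012.

D. Mikulincer and Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. 2023. arXiv:2201.01382.

A. Porretta. Regularizing effects of the entropy functional in optimal transport and planning problems. 2023. arXiv:2203.04856.

R. Rossi, G. Savaré, A. Segatti, and U. Stefanelli. Weighted energy-dissipation principle for gradient flows in metric spaces. *J. Math. Pures Appl.*, 127, 2019.

F. Santambrogio and X.-J. Wang. Convexity of the support of the displacement interpolation: counterexamples. *Appl. Math. Lett.*, 58, 2016.

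M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.

D. Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electron. J. Probab.*, 21, 2016.

S. I. Valdimarsson. On the Hessian of the optimal transport potential. *Ann. Sc. Norm. Super. Pisa Cl. Sci.*, 6, 2007.

B. J. Zhang and M. A. Katsoulakis. A mean-field games laboratory for generative modeling. 2023. arXiv:2304.13534.
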